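\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\begin{center}
{\bf\Large The Price of Outcome-Blind Features\\[4pt] in Design-Assisted Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\bf Abstract}
Design-assisted regression corrects for latent effects with nuisance features built from the covariates alone. We find the limits of this approach in a Gaussian linear model with $p\to\infty$ covariates, $m$ clusters of fixed size and one latent factor. When the coefficients and loadings are $t$-sparse, with $t\to\infty$, $t\le p^{1-c}$ and $t\log p=o(m)$, the LASSO with all cluster means has squared error $O_p(t\log p/m)$. Replacing the means by any $q$ outcome-blind features, with $q=o(m)$ and $q\le p^{1-c}$, raises the worst-case squared error of the coefficients or their fitted values to the \emph{square root} of this rate. We find the exact constant, which a single feature attains. For dense loadings, $p\log^2p=o(m)$ and the usual penalty level, we find the exact constant as a function of $q/p$. Principal components are optimal, and the hardest latent effect sits at the spectral detection threshold. For estimators linear in the outcomes and $p=o(m)$, with any number of features, we find the exact trade-off between conditional efficiency without confounding and worst-case error. One test on the outcomes removes this trade-off.
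\end{quotation}

\section{Introduction}
In observational studies, it is considered good practice to decide on an adjustment before looking at the outcomes (Rubin, 2008). The design-assisted regression of Ye et al.\ (2026) follows this principle. It augments a sparse regression with features of the empirical covariate distribution, such as the cluster means of Mundlak (1978). The authors recommend controlling the size of this dictionary by outcome-independent screening or by principal-component, factor or sparse summaries. Their oracle bound is the usual sparse rate plus shrinkage and approximation terms. However, it does not say how small the effect of approximation can be made by a good choice of features.

There is a simple reason to expect an obstacle. A latent effect with loading vector $a$ changes the covariance of the covariates by a multiple of $aa^\top$, but it shifts the regression target by a multiple of $a$. The design therefore shows at second order what harms the estimator at first order. This does not settle the question, because a dictionary need not identify the loading. It only has to contain one good feature among many, and the outcomes may then choose it.

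Several literatures study related effects. Principal-component adjustment (Price et al., 2006) and spectral deconfounding (\'Cevid et al., 2020) succeed when the latent factors are strong. Weak factors escape the spectrum (Baik et al., 2005; Patterson et al., 2006) and can bias panel estimators (Armstrong et al., 2022), and many weak controls can escape variable selection (Chernozhukov and Shi, 2026). Jolliffe (1982) warned against discarding components by their variance alone, and Bair et al.\ (2006) use the outcomes to select the variables that enter them. The square-root orders below are familiar as detection thresholds for a spike (Berthet and Rigollet, 2013; Onatski et al., 2013) and as slow rates for the reconstruction error of principal components (Reiss and Wahl, 2020). When the outcomes may be used freely, Bickel (1984) and Armstrong et al.\ (2025) describe the trade-off between efficiency and protection against bias. We know of no earlier lower bound on the regression error over all outcome-blind constructions of features.

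In this paper, we prove such bounds, with matching constants, in a Gaussian one-factor model for clustered data. The features may be arbitrary functions of the whole design. Theorem~\ref{t1} treats sparse loadings, allows $p\gg m$, and shows that reducing the dictionary well below $\min(m,p)$ features replaces the oracle rate by its square root. Theorem~\ref{t2} treats dense loadings with $p\log^2p=o(m)$, where the same happens even if a fixed fraction of $p$ features is kept. Theorem~\ref{t3} removes the size restriction for linear estimators. We also give an example in which the screening rule used by Ye et al.\ (2026) is inconsistent, with or without their iterative refinement.

\section{Outcome-blind design-assisted regression}
\subsection{Notations}
There are $m$ clusters of size $T\ge2$, and $n=mT$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\ip xy=x^\top y/n$ and $\|x\|_n^2=\ip xx$. The orthogonal projection onto a subspace $L$ is $P_L$, and $[x;y]$ stacks $x$ above $y$. Limits are taken as $m,p\to\infty$, with $T$ and the constants $\delta,\sigma>0$ below fixed and known. A statement holds uniformly over a parameter set if it holds along every sequence in that set.

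\subsection{Model and estimator}
We use a Gaussian version of the endogenous clustered model of Ye et al.\ (2026):
\begin{equation}\label{model}
X_{ij}=T^{-1/2}aV_i+\xi_{ij},\qquad Y_{ij}=X_{ij}^\top\beta+\delta V_i+\varepsilon_{ij}.
\end{equation}
Here $V_i\sim N(0,1)$, $\xi_{ij}\sim N(0,I_p)$ and $\varepsilon_{ij}\sim N(0,\sigma^2)$ are independent. The loading $a\in\R^p$ is unknown and satisfies $\theta=\|a\|^2\le1$ throughout, so the design is well conditioned.

Rotate each cluster by an orthogonal matrix with first row $T^{-1/2}(1,\ldots,1)$. The design becomes $X=[Z;W]$. The $m$ rows of $Z$ are the scaled cluster means $\sqrt T\bar X_i\sim N(0,I+aa^\top)$, and $W$ is an independent standard Gaussian matrix. Since $V_i\mid Z_i\sim N\{a^\top Z_i/(1+\theta),1/(1+\theta)\}$,
\begin{equation}\label{rot}
Y=X\beta+\mu+\zeta,\qquad \mu=c_a[Za;0],\qquad c_a=\frac{\delta\sqrt T}{1+\theta}.
\end{equation}
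The noise $\zeta$ is independent of $X$ and has independent centered Gaussian entries. The first $m$ have variance $\sigma^2+T\delta^2/(1+\theta)\le\tau^2:=\sigma^2+T\delta^2$, and the others have variance $\sigma^2$. Put $S=Z^\top Z/m$ and $S_W=W^\top W/(n-m)$.

For a feature matrix $H=H(X)\in\R^{n\times q}$, the design-assisted estimator minimizes
\begin{equation}\label{est}
\tfrac12\|Y-X\beta-H\eta\|_n^2+\sum_jp_{\lambda_1}(|\beta_j|)+\tfrac{\lambda_2}2\beta^\top K\beta+\sum_kq_{\lambda_3}(|\eta_k|).
\end{equation}
More generally, an \emph{outcome-blind fit with $q$ features} is a pair $(\hat\beta,\hat u)$ with $\hat u\in\cH$, where $\cH\subset\R^n$ is a subspace of dimension at most $q$ that depends measurably on $X$ alone. Only $\cH$ is blind: both $\hat\beta$ and $\hat u$ may use $Y$. In (\ref{est}), $\cH$ is the column space of $H$ and $\hat u=H\hat\eta$. We measure the structural error by
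\[
\cL(\hat\beta)=\max\{\|\hat\beta-\beta\|^2,\ \|X(\hat\beta-\beta)\|_n^2\}.
\]

\subsection{Special examples}
{\it Screened cluster means.} Ye et al.\ (2026) keep the cluster mean of a covariate when a one-way ANOVA across clusters rejects at level $0.05$. Then $H$ consists of some columns of $[Z;0]$.

{\it Learned summaries.} Principal-component scores, sparse factors, higher moments and nonlinear representations trained on the covariates all give outcome-blind fits.

{\it Iterated fits.} The iterative algorithm of Ye et al.\ (2026) repeatedly appends the fitted nuisance to the dictionary. The new column depends on $Y$, but it lies in the span of the old ones. Every iterate is therefore an outcome-blind fit with the original $\cH$.

\section{Theoretical properties}
\subsection{Regularity conditions}
Proofs are collected in the supplementary material. We assume that $K$ is positive semidefinite and that $\lambda_2\|K\|$ is bounded by a sequence tending to zero. Let $r=Y-X\hat\beta-\hat u$ and $g=X^\top r/n-\lambda_2K\hat\beta$. Each result uses only the conditions that it names.
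\begin{enumerate}
\item[(C1)] (Shrinkage) $\hat\beta_jg_j\ge0$ for all $j$, and $\ip r{\hat u}\ge0$.
\item[(C2)] (Convex nuisance penalty) $\hat u$ minimizes $\frac12\|Y-X\hat\beta-u\|_n^2+Q(u)$ over $u\in\cH$, for an even convex function $Q$ chosen from $X$ alone.
\item[(C3)] (Penalty level) $\|g\|_\infty\le C\sqrt{\log p/n}$ for a constant $C$.
\end{enumerate}
Condition (C1) holds at every stationary point of (\ref{est}) with nondecreasing penalties, convex or not, however they are tuned. Condition (C2) holds for LASSO, ridge or unpenalized $\eta$, when $\lambda_3$ does not depend on $Y$. Condition (C3) holds at every stationary point under Condition (A7) of Ye et al.\ (2026), which bounds the derivative of the penalty by $\lambda_1\asymp\sqrt{\log p/n}$.

\subsection{Sparse loadings}
Let $\Theta_t=\{(\beta,a):\|\beta\|_0\le t,\ \|a\|_0\le t,\ \|a\|\le1\}$. Assume that, for a fixed $c_0\in(0,1)$,
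\begin{equation}\label{regime}
t\to\infty,\qquad t\le p^{1-c_0},\qquad \Delta:=\sqrt{t\log(p/t)/m}\to0 .
\end{equation}
In the upper bounds of this subsection, the LASSO uses $\lambda_2=0$ and $\lambda_1=C_1\sqrt{\log p/n}$ with a sufficiently large constant $C_1$. We first record the benchmark, which follows from the standard analysis of Bickel et al.\ (2009).

\begin{proposition}\label{p1}
Under (\ref{regime}), the estimator (\ref{est}) with $H=[Z;0]$, LASSO penalties and $\lambda_3=\lambda_1$ satisfies $\cL(\hat\beta)=O_p(\Delta^2)$ uniformly over $\Theta_t$.
\end{proposition}

If the law of the design were known, the dictionary could be reduced to the one feature $[Za;0]$ without losing any of $\mu$. The empirical design does not allow this.

\begin{theorem}\label{t1}
Suppose that (\ref{regime}) holds.
\begin{enumerate}
\item[(I)] Consider any outcome-blind fit with $q\le p^{1-c_0}$ features that satisfies (C1). Suppose either that (C2) holds and $q=o(m)$, or that $q=O(\sqrt{mt\log p})$. Then, for every $\epsilon>0$,
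\[
\sup_{\Theta_t}\PP\Big\{\cL(\hat\beta)\ge(2-\epsilon)\frac{\delta^2}{T}\Delta\Big\}\to1 .
\]
\item[(II)] Let $\hat v$ maximize $v^\top Sv$ over $t$-sparse unit vectors. The LASSO with the single unpenalized feature $[Z\hat v;0]$ satisfies, uniformly over $\Theta_t$,
\[
\cL(\hat\beta)\le\{2+o_p(1)\}\frac{\delta^2}{T}\Delta .
\]
\end{enumerate}
\end{theorem}

Thus the optimal error is of order $\Delta$ rather than $\Delta^2$, and enlarging the dictionary from one feature to nearly $\min(m,p)$ does not even improve the constant. Some size restriction is necessary, since the dictionary of Proposition~\ref{p1} has rank $\min(m,p)$. Part (I) covers least squares on the true support of $\beta$, so the loss is not caused by variable selection. Its second alternative covers nonconvex, cross-validated and iterated fits. If $\hat\beta$ has $o(n/\log p)$ nonzero entries, part (I) holds with $\|\hat\beta-\beta\|^2$ in place of $\cL$.

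These results show how far Theorem 1 of Ye et al.\ (2026) can be improved in this model. Its approximation term is at least of order $\delta^2$ for every dictionary, because $V_i$ has conditional variance at least $1/2$ given the design. The term can be dropped for the full dictionary. For the reduced dictionaries in part (I), it can be lowered to $2\delta^2\Delta/T$ and no further.

\subsection{Dense loadings}
We now let $a$ range over the unit ball. For $\alpha\in[0,1)$, define $\varphi\in[0,\pi)$ and $\Phi(\alpha)>0$ by
\[
\alpha=\frac{\varphi-\sin\varphi\cos\varphi}{\pi},\qquad \Phi(\alpha)=1-\frac{\varphi+\sin\varphi}{\pi}.
\]

\begin{theorem}\label{t2}
Suppose that $p\log^2p=o(m)$, $q\ge1$ and $q/p\to\alpha\in[0,1)$. Put $D_m=\delta^2T^{-1}\sqrt{p/m}$.
\begin{enumerate}
\item[(I)] Every outcome-blind fit with $q$ features that satisfies (C3) has, at $\beta=0$,
\[
\liminf\ \sup_a\ \E\min\{\|\hat\beta-\beta\|^2/D_m,\ 1\}\ge\Phi(\alpha).
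\]
\item[(II)] Least squares adjusted for the first $q$ principal components of the cluster means satisfies $\cL(\hat\beta)\le\{\Phi(\alpha)+o_p(1)\}D_m$ uniformly in $(\beta,a)$.
\end{enumerate}
\end{theorem}

The error is again the square root of the rate $p/m$ attained with all cluster means. For example, $\Phi(1/2)=1/2-1/\pi$, so keeping half of the components leaves 18\% of the worst-case error of keeping one. For every $\alpha$, the least favorable strength is $\theta=\sqrt{p/m}$, the threshold at which an eigenvalue separates from the rest of the spectrum. Screening one covariate at a time can be much worse than this optimum.

\begin{proposition}\label{p2}
Suppose that $p/\sqrt m\to\infty$ and $p\log p=o(m)$. Let $\beta=0$ and $a=p^{-1/2}(1,\ldots,1)^\top$. If $\cH$ is spanned by the cluster means that pass the ANOVA screen at a fixed level $\alpha_0\in(0,1)$, then every fit satisfying (C3) has $\liminf\E\min\{\|\hat\beta-\beta\|^2,1\}>0$.
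\end{proposition}

The screened estimator and all of its iterates are therefore inconsistent in a problem where one principal component gives consistency.

\subsection{Theoretical results on linear estimators}
A statistical reason to limit the adjustment is efficiency when no confounding is present. We now constrain this efficiency directly and allow any number of features. Let $p=o(m)$, and call $\hat\beta=A(X)Y$ a \emph{linear estimator} if $A(X)X=I_p$. This class includes least squares with any outcome-blind dictionary and quadratic nuisance penalty for which $\beta$ is identified. It also includes generalized least squares with any working covariance learned from $X$.

Let $\hat\beta_B$ and $\hat\beta_W$ be the between-cluster and within-cluster least squares estimators, based on $Z$ and $W$. Put
\[
R_W=\frac{\sigma^2p}{n-m},\qquad w=\frac{\sigma^2}{\sigma^2+(T-1)\tau^2}.
\]
To first order, $\hat\beta_W$ has risk $R_W$ for every $a$, and generalized least squares has risk $(1-w)R_W$ at $a=0$. For $\ell\in(0,1)$, we call a linear estimator \emph{$\ell$-efficient} if it gives up at most the fraction $\ell$ of this gain, that is, if
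\begin{equation}\label{budget}
\E(\|\hat\beta-\beta\|^2\mid X)\le\{1-w+w\ell+o_p(1)\}R_W\qquad\text{when }a=0.
\end{equation}

\begin{theorem}\label{t3}
Suppose that $p=o(m)$, and write $\ell=(1-\gamma)^3/(1+\gamma)$ with $\gamma\in(0,1)$.
\begin{enumerate}
\item[(I)] Every $\ell$-efficient linear estimator satisfies
\[
\liminf\ \sqrt{m/p}\ \sup_a\E\|\hat\beta-\beta\|^2\ge T\delta^2w^2\,\frac{2\gamma^2}{1+\gamma}.
\]
\item[(II)] Let $G=\sqrt{m/p}\,(S-I)$. Let $f(x)=(2-x)/(\gamma+\gamma^{-1}-x)$ for $x\le2$ and $f(x)=0$ for $x>2$. Then $\hat\beta_W+wf(G)(\hat\beta_B-\hat\beta_W)$ is $\ell$-efficient and attains this bound.
\end{enumerate}
\end{theorem}

Hence any fixed share of the efficiency gain raises the worst-case risk from order $p/m$ to order $\sqrt{p/m}$. The cause is that the weights ignore the outcomes. The next proposition uses a test in the style of Hausman (1978), and its conclusion is analogous to the shrinkage result of Green and Strawderman (1991).

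\begin{proposition}\label{p3}
Suppose that $p=o(m)$. Put $D=\hat\beta_B-\hat\beta_W$, $\epsilon_m=p^{-1/4}+(p/m)^{1/4}$ and
\[
\check\beta=\hat\beta_W+wD\,1\{\|D\|^2\le(1+\epsilon_m)R_W/w\}.
\]
Then $\|\check\beta-\beta\|^2=\{1-w+o_p(1)\}R_W$ at $a=0$, and $\|\check\beta-\beta\|^2\le\{1+o_p(1)\}R_W$ uniformly in $a$.
\end{proposition}

\section{Discussion}
In the model studied here, the design supplies the right candidate features but cannot safely choose among them. This suggests keeping all cluster means and letting a penalty or a test based on the outcomes make the choice.

{\it Scope}. The lower bounds carry over to every model that contains (\ref{model}), while the matching upper bounds are proved only for (\ref{model}). For fits that violate (C2), Theorem~\ref{t1} leaves open dictionary sizes between $\sqrt{mt\log p}$ and $m$. The constant in Theorem~\ref{t3} refers to the conditional requirement (\ref{budget}), and may be smaller if efficiency is required only on average over designs.

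{\it Computation}. The optimal procedures in Theorems~\ref{t2} and~\ref{t3} need one eigendecomposition. The feature in Theorem~\ref{t1} needs a search over supports, and we do not know whether its error can be attained by a polynomial-time outcome-blind reduction.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Auxiliary results}
We use three published facts.
\begin{enumerate}
\item[(F1)] $\PP(|\chi_m^2/m-1|>2\sqrt{x/m}+2x/m)\le2e^{-x}$ (Laurent and Massart, 2000).
\item[(F2)] For $p\le m$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
\item[(F3)] If $a=0$ and $p=o(m)$, the empirical spectral distribution of $G=\sqrt{m/p}\,(S-I)$ converges in probability to the density $\omega(x)=\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$ (Bai and Yin, 1988).
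\end{enumerate}
The transform $s(z)=\int\omega(x)(z-x)^{-1}dx$ satisfies $s+1/s=z$ and $|s|<1$ off $[-2,2]$. Write $E_Z=S-I-aa^\top$ and $E_W=S_W-I$. By (F2), $\E\|E_Z\|^2+\E\|E_W\|^2=O(p/m)$ for $p\le m$. The constants $c,C>0$ may change between lines.

Let $\E_0$ denote expectation at $a=0$. For unit vectors $v,v'$ with $\rho=v^\top v'$, the likelihood ratio of the design at $a=\sqrt\theta v$ is $L_v=(1+\theta)^{-m/2}\exp[\theta\|Zv\|^2/\{2(1+\theta)\}]$. The matrix $vv^\top+v'v'^\top$ has eigenvalues $1\pm\rho$ and otherwise zero. Hence, for $0\le b\le1$ and $\theta<1$,
\begin{equation}\label{mom}
\E_0(L_vL_{v'})^b=(1+\theta)^{-mb}\prod_\pm\Big\{1-\frac{b\theta(1\pm\rho)}{1+\theta}\Big\}^{-m/2}.
\end{equation}
At $b=1$ this equals $(1-\theta^2\rho^2)^{-m/2}$.

\begin{lemma}\label{l1}
Assume (\ref{regime}) and put $N(y)=\|y\|+\|y\|_1/\sqrt t$. Uniformly in $a$:
\begin{enumerate}
\item[(I)] $y^\top Sy\le[1+\{2+o_p(1)\}\Delta]\,y^\top(I+aa^\top)y$ simultaneously for all $t$-sparse $y$.
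\item[(II)] With probability tending to one, $|y^\top E_Zy'|+|y^\top E_Wy'|\le C\Delta N(y)N(y')$ for all $y,y'$.
\end{enumerate}
\end{lemma}
{\it Proof.} Fix $\epsilon<1/4$. On each support of size $t$, whiten the covariates and take an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^t$ points. The norm of a symmetric matrix is at most $(1-2\epsilon)^{-1}$ times its largest absolute quadratic form on the net. Apply (F1) with $x=t\log\{3e^2p/(\epsilon t)\}=\{1+o(1)\}m\Delta^2$. The union bound over at most $(ep/t)^t$ supports has failure probability at most $2e^{-t}$. Since $\epsilon$ is arbitrary, (I) follows.

The same argument on supports of size $2t$ gives (II) for $t$-sparse vectors, with $\|\cdot\|$ in place of $N$. Split a general $y$ into blocks of $t$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $N(y)$, which proves (II). \hfill$\square$

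\medskip
The next lemma is the main step toward Theorem~\ref{t1}. The truncation of the likelihood follows the conditional second-moment method of Banks et al.\ (2018), Perry et al.\ (2018) and Niles-Weed and Zadik (2020). We apply it to a matrix in the sample space, so that it controls a whole subspace of candidate features.

\begin{lemma}\label{l2}
Assume (\ref{regime}), fix $\epsilon\in(0,1)$ and let $\theta=2\sqrt{1-\epsilon}\,\Delta$. Let $a=\sqrt\theta v$, where $v$ is uniform among vectors with $t$ nonzero entries, each $\pm t^{-1/2}$. If $\cH=\cH(X)$ has dimension at most $q$, with $q=o(m)$ and $q\le p^{1-c_0}$, then $\|P_{\cH}Xv\|_n=o_p(1)$.
\end{lemma}
{\it Proof.} Put $\Lambda=m\theta^2/4=(1-\epsilon)t\log(p/t)$ and
\[
\cE_v=\{\log L_v\le(1+\epsilon/2)\Lambda,\ \|Xv\|_n^2\le2\}.
\]
Given the true $v$, $\log L_v$ has mean $m\{\theta-\log(1+\theta)\}/2\le\Lambda$ and variance $2\Lambda$, and $\|Xv\|_n\to1$ in probability. Thus $\PP(\cE_v)\to1$. Let $B=\E_v(n^{-1}Xvv^\top X^\top L_v1_{\cE_v})$, where $\E_v$ averages over the prior only. Then
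\[
\E(\|P_{\cH}Xv\|_n^21_{\cE_v})=\E_0\tr(P_{\cH}B)\le(q\,\E_0\|B\|_F^2)^{1/2},
\]
and, for independent prior draws $v,v'$,
\begin{equation}\label{B}
\E_0\|B\|_F^2=\E_{v,v'}\E_0\big(\ip{Xv}{Xv'}^2L_vL_{v'}1_{\cE_v\cap\cE_{v'}}\big).
\end{equation}
It suffices to show that (\ref{B}) is $O(p^{-1+c_0/2}+m^{-1})$. Set $k=2/c_0$ and $\rho_0=c_0/(32k)$. Let $J$ be the size of the intersection of the two supports. A given set of $j$ coordinates lies in a random support with probability at most $(t/p)^j$. Therefore
\begin{equation}\label{J}
\PP(J=j)\le\tbinom tj(t/p)^j,\qquad \E(1+y)^J\le\exp(yt^2/p)\quad(y\ge0).
\end{equation}

{\it Pairs with $|\rho|>\rho_0$.} By Taylor expansion, the logarithm of (\ref{mom}) is
\[
2\Lambda\{b^2(1+\rho^2)-b\}+O(\theta\Lambda),
\]
uniformly in $b$ and $\rho$. Take $b=1/(1+\rho^2)$. The main term vanishes, and $2(1-b)\le|\rho|$. On $\cE_v$ we have $L_v\le e^{(1-b)(1+\epsilon/2)\Lambda}L_v^b$. Since $|\rho|\le J/t$, for large $m$,
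\[
\E_0(L_vL_{v'}1_{\cE_v\cap\cE_{v'}})\le e^{(1+\epsilon)\Lambda|\rho|}\le(p/t)^{(1-\epsilon^2)J}.
\]
By (\ref{J}), these pairs contribute at most $4\cdot2^t(t/p)^{\epsilon^2\rho_0t}$ to (\ref{B}). This is $o(1/p)$ by (\ref{regime}).

{\it Pairs with $|\rho|\le\rho_0$.} Drop the indicator, and tilt the null law by $L_vL_{v'}/\E_0L_vL_{v'}$. The law of $W$ is unchanged. The rows of $(Zv,Zv')$ remain independent and centered Gaussian. Their covariance has eigenvectors $(1,\pm1)$ and eigenvalues $\psi(1\pm\rho)$, where $\psi(x)=x/\{1-\theta x/(1+\theta)\}$. Its diagonal is bounded and its off-diagonal entry is $O(|\rho|)$. The tilted mean of $\ip{Xv}{Xv'}^2$ is therefore at most $C(\rho^2+1/m)$. Also $(1-\theta^2\rho^2)^{-m/2}\le e^{m\theta^2\rho^2}$ for large $m$. These pairs thus contribute at most
\[
C\,\E\{(\rho^2+1/m)\Xi\},\qquad \Xi=\exp(4t\rho^2\log p)1\{|\rho|\le\rho_0\}.
\]
Given $J$, $t\rho$ is a sum of $J$ independent signs. For $0<x\le\rho_0$, take $u=16kx\log p\le(c_0/2)\log p$. By (\ref{J}) and $\cosh u-1\le u^2e^u/2$, for large $p$,
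\[
\log\E e^{ut\rho}\le tp^{-c_0/2}u^2/2\le tux/2 .
\]
Markov's inequality gives $\PP(|\rho|\ge x)\le2\exp(-8ktx^2\log p)$. Hence $\PP(\Xi^k>y)\le2y^{-2}$ for $y\ge1$, so $\E\Xi^k\le3$. Since $\E\rho^2=1/p$ and $|\rho|\le1$, H\"older's inequality yields $\E\Xi\le3$ and $\E(\rho^2\Xi)\le3p^{-1+1/k}$. This is the required bound. \hfill$\square$

\medskip
For dense loadings, let $x_1\ge\cdots\ge x_p$ and $e_1,\ldots,e_p$ be the eigenvalues and eigenvectors of $G$. Write $a=\sqrt\theta v$ with $\|v\|=1$ and $\theta=h_m\sqrt{p/m}$. Let $\nu_m$ put mass $(v^\top e_j)^2$ at $x_j$. The limit in part (I) below is the spectral measure of the spiked Wigner model (Noiry, 2021). We derive it for the present regime.

\begin{lemma}\label{l3}
Let $p=o(m)$. The following limits hold in probability.
\begin{enumerate}
\item[(I)] If $h_m\to h<\infty$, the empirical distribution of the $x_j$ tends to $\omega$, $x_2\le2+o_p(1)$, and $\nu_m$ converges weakly to $\nu_h$. This measure consists of the density $\omega(x)/(1-hx+h^2)$ and, if $h>1$, an atom at $h+1/h$.
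\item[(II)] If $h_m\to\infty$, then $x_1\to\infty$ and $h_m\{1-(v^\top e_1)^2\}\to0$.
\item[(III)] If $v$ is uniform on the sphere and $h_m=h\in(0,1]$, then $\E(vv^\top\mid X)=\sum_jM_je_je_j^\top$ with $M_1\ge\cdots\ge M_p$. If $h<1$ and $\phi$ is bounded and continuous on $[0,\infty)$, then
\[
\frac1p\sum_j\phi(pM_j)\to\int\phi\Big(\frac1{1-hx+h^2}\Big)\omega(x)\,dx .
\]
\end{enumerate}
\end{lemma}
{\it Proof.} (I) By rotation invariance, take $v$ to be the first coordinate vector. Let $G'$ and $S'$ omit the first row and column. The first two claims follow from interlacing and from (F2) and (F3) applied to $G'$. Next, $G_{11}=h_m+O_p(p^{-1/2})$. Given the last $p-1$ columns of $Z$, the rest of the first column of $G$ is $y\sim N\{0,(1+\theta)S'/p\}$. For nonreal $z$, the form $y^\top(z-G')^{-1}y$ has conditional variance $O_p(1/p)$. Its conditional mean tends to $s(z)$, because $\theta\to0$ and $\|S'-I\|\to0$. The Schur complement formula gives
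\[
\int\frac{d\nu_m(x)}{z-x}\to\frac1{z-h-s(z)}=\frac{s(z)}{1-hs(z)},
\]
and Stieltjes inversion identifies $\nu_h$.

(II) We have $\|G-h_mvv^\top\|=\sqrt{m/p}\,\|E_Z\|=O_p(1)$. The Weyl and Davis--Kahan inequalities give $x_1\ge h_m-O_p(1)$ and $1-(v^\top e_1)^2=O_p(h_m^{-2})$.

(III) In the eigenbasis, the posterior density is proportional to $\exp(b\sum_jx_jv_j^2)$ for some $b>0$. Sign changes of coordinates show that its second-moment matrix is diagonal. If $x_j\ge x_k$ and $v_j^2\ge v_k^2$, exchanging $v_j$ and $v_k$ does not increase the density. Thus $M_j\ge M_k$.

For an interval $\mathcal I$, part (I) and bounded convergence give $\sum_{x_j\in\mathcal I}M_j=\E\{\nu_m(\mathcal I)\mid X\}\to\nu_h(\mathcal I)$. Partition $[-2,2]$ into short intervals. On each, the average of $pM_j$ tends to the $\omega$-average of the continuous function $1/(1-hx+h^2)$. By monotonicity, every $pM_j$ in an interior interval lies between the averages on the two adjacent intervals. Letting the mesh tend to zero proves the claim. \hfill$\square$

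\section{Proofs}
For $d,e\in\R^p$, write $\Pi(d,e)=Xd+[Ze;0]$, so that
\begin{equation}\label{curv}
\|\Pi(d,e)\|_n^2=T^{-1}(d+e)^\top S(d+e)+(1-T^{-1})d^\top S_Wd .
\end{equation}

\subsection{Proof of Proposition 1}
Gaussian tail bounds give $\|X^\top\zeta/n\|_\infty\le\lambda_1/2$ and $\|[Z;0]^\top\zeta/n\|_\infty\le\lambda_1/2$ with probability tending to one. Put $d=\hat\beta-\beta$ and $e=\hat\eta-c_aa$. Comparing the objective at the estimate and at $(\beta,c_aa)$, and using $\lambda_1\sqrt t\asymp\Delta$, we obtain
\begin{equation}\label{basic}
\tfrac12\|\Pi(d,e)\|_n^2+\tfrac{\lambda_1}4(\|d\|_1+\|e\|_1)\le C\Delta(\|d\|+\|e\|).
\end{equation}
Thus $N(d)+N(e)\le C(\|d\|+\|e\|)$. Lemma~\ref{l1}(II) and (\ref{curv}) then give $\|\Pi(d,e)\|_n^2\ge c(\|d\|+\|e\|)^2$ and $\|Xd\|_n\le C(\|d\|+\|e\|)$. Hence (\ref{basic}) implies $\|d\|+\|Xd\|_n\le C\Delta$. \hfill$\square$

\subsection{Proof of Theorem 1}
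(I) Draw $v$ and $a$ as in Lemma~\ref{l2}, and set $\beta=-\sqrt t\,v$, whose nonzero entries are $\pm1$. The noise $\zeta$ is independent of $(X,v)$. Since $\theta\to0$ and $n\theta\to\infty$, (\ref{rot}) gives
\begin{equation}\label{signal}
\ip{Xv}{\mu+\zeta}=\{1+o_p(1)\}\delta\sqrt{\theta/T},\quad \|Xv\|_n=1+o_p(1),\quad \|\mu\|_n=O_p(\sqrt\theta).
\end{equation}
Put $d=\hat\beta-\beta$ and work on the event $\mathcal G=\{\cL(\hat\beta)\le(1-\epsilon)\delta^2\theta/T\}$. For large $m$ we have $\|d\|<1$, so $\hat\beta_j$ and $v_j$ have opposite signs on the support of $v$. Condition (C1) gives $v^\top g\le0$. Moreover, $v^\top K\hat\beta=-\sqrt t\,v^\top Kv+v^\top Kd\le\|K\|\|d\|$. Since $r=\mu+\zeta-Xd-\hat u$,
\begin{equation}\label{key}
\ip{Xv}{\mu+\zeta}\le\|Xv\|_n\|Xd\|_n+\ip{Xv}{\hat u}+o(\sqrt\theta).
\end{equation}

We claim that $\ip{Xv}{\hat u}=o_p(\sqrt\theta)$ on $\mathcal G$. Suppose first that $q=O(\sqrt{mt\log p})$. Then $\E\|P_{\cH}\zeta\|_n^2\le\tau^2q/n=O(\theta)$. The inequality $\ip r{\hat u}\ge0$ implies $\|\hat u\|_n\le\|P_{\cH}(\mu+\zeta-Xd)\|_n=O_p(\sqrt\theta)$. Since $\hat u\in\cH$, the claim follows from Lemma~\ref{l2}.

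Suppose instead that (C2) holds. Then $\hat u=\Psi(\zeta+\mu-Xd)$ for a proximal map $\Psi$ that is determined by $X$. This map is odd, is 1-Lipschitz and takes values in $\cH$. Therefore
\[
|\ip{Xv}{\hat u}|\le|\ip{Xv}{\Psi(\zeta)}|+\|P_{\cH}Xv\|_n\|\mu-Xd\|_n .
\]
Given $(X,v)$, the inner product on the right has mean zero by oddness. Its variance is at most $\tau^2\|Xv\|_n^2/n$ by the Gaussian Poincar\'e inequality. Lemma~\ref{l2} handles the other term, which proves the claim.

Now (\ref{signal}) and (\ref{key}) give $1\le\sqrt{1-\epsilon}+o_p(1)$ on $\mathcal G$. Hence $\PP(\mathcal G)\to0$ under the prior. The threshold in $\mathcal G$ is $2(1-\epsilon)^{3/2}\delta^2\Delta/T$ and $\epsilon$ is arbitrary, so (I) follows. Since $\theta\to0$, the net argument of Lemma~\ref{l1} also gives $\|Xd\|_n=\{1+o_p(1)\}\|d\|$ uniformly over vectors with $o(n/\log p)$ nonzero entries. This proves the remark on Euclidean error.

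(II) We start with an identity. For a subspace $L\subset\R^p$, put $a_\perp=a-P_La$ and $\beta^*=\beta+c_aa_\perp/T$. Then
\[
Y=\Pi(\beta^*,c_aP_La)+r^*+\zeta,\qquad r^*=c_aT^{-1}[(T-1)Za_\perp;\,-Wa_\perp].
\]
For $e\in L$ we have $a_\perp^\top e=0$, and $a_\perp^\top a=\|a_\perp\|^2$. Consequently,
\begin{equation}\label{orth}
\ip{r^*}{\Pi(d,e)}=c_a\frac{T-1}{T^2}\big\{\|a_\perp\|^2a^\top(d+e)+a_\perp^\top E_Z(d+e)-a_\perp^\top E_Wd\big\}.
\end{equation}

Take $L=\mathrm{span}(\hat v)$. For $a\ne0$ and $v=a/\|a\|$, we have $\hat v^\top S\hat v\ge v^\top Sv=(1+\theta)\{1+O_p(m^{-1/2})\}$. Also $\hat v^\top(I+aa^\top)\hat v=1+\theta-\|a_\perp\|^2$. As $m^{-1/2}=o(\Delta)$, Lemma~\ref{l1}(I) yields
\begin{equation}\label{aperp}
\|a_\perp\|^2\le(1+\theta)\{2+o_p(1)\}\Delta,
\end{equation}
which is trivial for $a=0$. The vector $a_\perp$ is $2t$-sparse, and every $e\in L$ is $t$-sparse. By Lemma~\ref{l1}(II), with probability tending to one, (\ref{orth}) is at most $C\Delta(\|d\|+\|e\|)+C\Delta^{3/2}\|d\|_1/\sqrt t$. The last coefficient is $o(\lambda_1)$.

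Let $(d,e)$ be the deviation of the fit from $(\beta^*,c_aP_La)$. Since $\beta^*$ is $3t$-sparse and $\lambda_1\|e\|_1\le C\Delta\|e\|$, comparison of the objectives again gives (\ref{basic}). Thus $\|d\|+\|Xd\|_n=O_p(\Delta)$. Finally, Lemma~\ref{l1}(II) gives $\|Xa_\perp\|_n^2=\|a_\perp\|^2\{1+\|a_\perp\|^2/T+O_p(\Delta)\}$. Therefore
\[
\cL(\hat\beta)\le\frac{\delta^2\|a_\perp\|^2}{T(1+\theta)^2}+o_p(\Delta),
\]
and (\ref{aperp}) completes the proof. \hfill$\square$

\subsection{Proof of Theorem 2}
Put $y_\alpha=2\cos\varphi$. The substitution $x=2\cos u$ gives
\begin{equation}\label{int}
\int_{y_\alpha}^2\omega(x)\,dx=\alpha,\qquad \int_{-2}^{y_\alpha}\frac{\omega(x)}{2-x}\,dx=\int_\varphi^\pi\frac{1+\cos u}{\pi}\,du=\Phi(\alpha).
\end{equation}

(I) Take $\theta=\sqrt{p/m}$, with $v$ uniform on the sphere. At $\beta=0$, the definition of $g$ reads
\begin{equation}\label{kkt}
(X^\top X/n+\lambda_2K)\hat\beta=c_aSa/T-X^\top\hat u/n+X^\top\zeta/n-g .
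\end{equation}
The matrix on the left and $S$ are both $I+o_p(1)$ in operator norm. The last two terms have norm $O_p(\sqrt{p\log p/m})=o_p(\sqrt\theta)$. The vector $X^\top\hat u$ lies in $L=X^\top\cH$, which depends on $X$ alone and has dimension at most $q$. Projecting (\ref{kkt}) onto $L^\perp$ gives
\[
\|\hat\beta\|^2/D_m\ge1-\|P_Lv\|^2-o_p(1).
\]
By Lemma~\ref{l3}(III) and Ky Fan's maximum principle,
\[
\E\|P_Lv\|^2\le\E\sum_{j\le q}M_j=\E\sum_{j\le q}(v^\top e_j)^2 .
\]
Lemma~\ref{l3}(I) with $h=1$ gives $x_q\ge y_\alpha-o_p(1)$, and the limit of $\nu_m$ has density $\omega(x)/(2-x)$ and no atom. By (\ref{int}), the right side is at most $1-\Phi(\alpha)+o(1)$. This proves (I).

(II) Let $L=\mathrm{span}(e_1,\ldots,e_q)$, so that $\|a_\perp\|^2=\sqrt{p/m}\,h_m\sum_{j>q}(v^\top e_j)^2$. Pass to a subsequence with $h_m\to h\in[0,\infty]$. If $h=0$ or $h=\infty$, then $\|a_\perp\|^2=o_p(\sqrt{p/m})$, by Lemma~\ref{l3}(II) in the second case. Otherwise Lemma~\ref{l3}(I) gives $x_{q+1}\le y_\alpha+o_p(1)$, including when $\alpha=0$. Since $h+1/h\ge2$,
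\[
\sqrt{m/p}\,\|a_\perp\|^2\le\int_{-2}^{y_\alpha}\frac{\omega(x)}{h+1/h-x}\,dx+o_p(1)\le\Phi(\alpha)+o_p(1).
\]
The deviation $(d,e)$ of least squares from $(\beta^*,c_aP_La)$ satisfies $\|\Pi(d,e)\|_n^2=\ip{r^*+\zeta}{\Pi(d,e)}$. Both $\|X^\top\zeta/n\|$ and $\|[Z;0]^\top\zeta/n\|$ are $O_p(\sqrt{p/m})$. Hence (\ref{curv}), (\ref{orth}) and (F2) give $\|d\|+\|Xd\|_n=O_p(\sqrt{p/m})$. As before, $\|Xa_\perp\|_n=\{1+o_p(1)\}\|a_\perp\|$. Thus $\cL(\hat\beta)\le\delta^2\|a_\perp\|^2/T+o_p(\sqrt{p/m})$, which proves (II). \hfill$\square$

\subsection{Proof of Proposition 2}
Each ANOVA statistic is distributed as $(1+1/p)F_{m-1,n-m}$. This $F$ variable has asymptotically normal fluctuations of order $m^{-1/2}$, and $1/p=o(m^{-1/2})$. Each covariate is therefore kept with the same probability, which tends to $\alpha_0$. If $a_{\rm out}$ is the restriction of $a$ to the discarded covariates, then $\E\|a_{\rm out}\|^2\to1-\alpha_0$.

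Write $\hat u=[Z\eta;0]$, with $\eta$ supported on the kept covariates. The right side of (\ref{kkt}) is $S(c_aa-\eta)/T+o_p(1)$ in Euclidean norm. With probability tending to one, $\lambda_{\min}(S)\ge1/2$ and $\|X^\top X/n+\lambda_2K\|\le2$. Hence $\|\hat\beta\|\ge c_a\|a_{\rm out}\|/(4T)-o_p(1)$, where $c_a=\delta\sqrt T/2$. Since $\|a_{\rm out}\|\le1$, the result follows. \hfill$\square$

\subsection{Proof of Theorem 3}
Split $A=(A_Z,A_W)$ and define $F$ by $A_ZZ=wF$, so that $A_WW=I-wF$. By (\ref{rot}), the conditional bias is $c_awFa$. At $a=0$, the conditional risk is $\tau^2\|A_Z\|_F^2+\sigma^2\|A_W\|_F^2$. By (F2), this is at least $1-o_p(1)$ times
\begin{equation}\label{var}
\frac{\tau^2\|wF\|_F^2}m+\frac{\sigma^2\|I-wF\|_F^2}{n-m}=R_W\Big\{1-w+w\frac{\|I-F\|_F^2}p\Big\}.
\end{equation}
Put $z=\gamma+1/\gamma$. Then
\begin{equation}\label{sz}
z-2=\frac{(1-\gamma)^2}\gamma,\qquad \int\frac{\omega(x)}{z-x}\,dx=\gamma,\qquad \int\frac{\omega(x)}{(z-x)^2}\,dx=\frac{\gamma^2}{1-\gamma^2}.
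\end{equation}

(I) By (\ref{budget}) and (\ref{var}), $\|I-F\|_F^2/p\le\ell+o_p(1)$ at $a=0$. Fix $0<h<h'<1$, and take $\theta=h\sqrt{p/m}$ with $v$ uniform on the sphere. The even moments of $\sqrt p\,\rho$ are at most those of a standard normal variable. By (\ref{mom}), for large $m$,
\[
\E_0(\E_vL_v)^2\le\E\exp(h'^2p\rho^2/2)\le(1-h'^2)^{-1/2}.
\]
By the Cauchy--Schwarz inequality, the bound on $\|I-F\|_F^2/p$ therefore also holds under this prior.

Let $\kappa=1/(z-2)$. Minimizing over the vector $Fe_j$ gives
\[
M_j\|Fe_j\|^2+\frac\kappa p\|e_j-Fe_j\|^2\ge\frac1p\,\frac{\kappa\,pM_j}{\kappa+pM_j}.
\]
Summing over $j$ and using Lemma~\ref{l3}(III),
\[
\E(\|Fv\|^2\mid X)\ge\int\frac{\omega(x)\,dx}{z-2+(1-hx+h^2)}-\kappa\ell-o_p(1).
\]
As $h\uparrow1$, the deterministic part tends to $\gamma-\kappa\ell=2\gamma^2/(1+\gamma)$, by (\ref{sz}). The Bayes risk is at least $c_a^2w^2h\sqrt{p/m}\,\E\|Fv\|^2$, and $c_a^2\to T\delta^2$. Fatou's lemma, followed by $h\uparrow1$, proves (I).

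(II) Here $F=f(G)$, and the conditional risk at $a=0$ equals $1+o_p(1)$ times (\ref{var}). By (F3) and (\ref{sz}),
\[
\|I-F\|_F^2/p\to(z-2)^2\gamma^2/(1-\gamma^2)=\ell,
\]
so the estimator is $\ell$-efficient. We have $0\le f\le1$, and the expected traces of $(Z^\top Z)^{-1}$ and $(W^\top W)^{-1}$ are at most $p/(m-p-1)$. Thus, uniformly in $a$,
\[
\E\|\hat\beta-\beta\|^2\le T\delta^2w^2\sqrt{p/m}\ \E\Big(h_m\int f^2d\nu_m\Big)+O(p/m).
\]
Pass to a subsequence with $h_m\to h\in[0,\infty]$. By Lemma~\ref{l3}, $h_m\int f^2d\nu_m$ tends in probability to zero if $h\in\{0,\infty\}$. Otherwise its limit is
\[
\int\frac{f(x)^2\omega(x)}{h+1/h-x}\,dx\le\int\frac{(2-x)\omega(x)}{(z-x)^2}\,dx=\frac{2\gamma^2}{1+\gamma}.
\]
It remains to check uniform integrability. Let $y$ be the projection of $v$ onto the eigenvectors with $x_j\le2$. Then $2\|y\|^2\ge y^\top Gy\ge h_m\|y\|^4-\sqrt{m/p}\,\|E_Z\|\|y\|^2$. Hence
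\[
h_m\int f^2d\nu_m\le h_m\|y\|^2\le2+\sqrt{m/p}\,\|E_Z\|,
\]
and the right side has bounded second moment. \hfill$\square$

\subsection{Proof of Proposition 3}
Given $X$, the vectors $\hat\beta_B-\beta-c_aa$ and $\hat\beta_W-\beta$ are independent and centered Gaussian. Their covariances are $\{\sigma^2+T\delta^2/(1+\theta)\}(Z^\top Z)^{-1}$ and $\sigma^2(W^\top W)^{-1}$. Note that $p\{\tau^2/m+\sigma^2/(n-m)\}=R_W/w$. By (F2) and Chebyshev's inequality, $\|\hat\beta_W-\beta\|^2=\{1+o_p(1)\}R_W$ for all $a$.

Pass to a subsequence with $\theta/R_W\to b\in[0,\infty]$. If $b>0$, then $w\|D\|^2/R_W\to1+wT\delta^2b>1$, so $\check\beta=\hat\beta_W$ with probability tending to one. If $b=0$, then $\|\hat\beta_W+wD-\beta\|^2=\{1-w+o_p(1)\}R_W$, so both possible values of $\check\beta$ obey the uniform bound. Finally, at $a=0$ we have $w\|D\|^2/R_W=1+O_p(p^{-1/2}+\sqrt{p/m})=1+o_p(\epsilon_m)$. Thus $\check\beta=\hat\beta_W+wD$ with probability tending to one. \hfill$\square$

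\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Armstrong, T. B., Kline, P., and Sun, L. (2025). Adapting to misspecification. {\it Econometrica}, 93.
\item Armstrong, T. B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. {\it Ann. Probab.}, 16.
\item Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\it Ann. Probab.}, 33.
\item Bair, E., Hastie, T., Paul, D., and Tibshirani, R. (2006). Prediction by supervised principal components. {\it J. Amer. Statist. Assoc.}, 101.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. {\it IEEE Trans. Inform. Theory}, 64.
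\item Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. {\it Ann. Statist.}, 41.
\item Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. {\it Ann. Statist.}, 12.
\item Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.}, 37.
\item \'Cevid, D., B\"uhlmann, P., and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. {\it J. Mach. Learn. Res.}, 21.
\item Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol. I.
\item Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. {\it J. Amer. Statist. Assoc.}, 86.
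\item Hausman, J. A. (1978). Specification tests in econometrics. {\it Econometrica}, 46.
\item Jolliffe, I. T. (1982). A note on the use of principal components in regression. {\it Appl. Statist.}, 31.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.}, 28.
\item Mundlak, Y. (1978). On the pooling of time series and cross section data. {\it Econometrica}, 46.
\item Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. {\it NeurIPS}, 33.
\item Noiry, N. (2021). Spectral measures of spiked random matrices. {\it J. Theoret. Probab.}, 34.
\item Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\it Ann. Statist.}, 41.
\item Patterson, N., Price, A. L., and Reich, D. (2006). Population structure and eigenanalysis. {\it PLoS Genet.}, 2.
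\item Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. {\it Ann. Statist.}, 46.
\item Price, A. L., et al.\ (2006). Principal components analysis corrects for stratification in genome-wide association studies. {\it Nat. Genet.}, 38.
\item Reiss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. {\it Ann. Statist.}, 48.
\item Rubin, D. B. (2008). For objective causal inference, design trumps analysis. {\it Ann. Appl. Stat.}, 2.
\item Ye, S., Wang, G., Zhang, C., and Liang, Y. (2026). Design-assisted regression. arXiv:2609.12886.
\end{list}

\end{document}
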